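\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Hindsight in Portfolio Allocation\\ for Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio of acquisition functions aims to do as well as its best member would have done alone. We determine how nearly this is possible. Let the objective be drawn from a known zero-mean Gaussian process on a finite set, with prior and noise variances at most one. Imagine running $N$ arbitrary strategies separately, for $T$ evaluations each, and keeping the best result in hindsight. When $N$ is at most polynomial in $T$, we show that a single run of $(1+o(1))T$ evaluations attains a fraction $\sqrt{\ln T/\ln(NT)}-o(1)$ of the expected value of that result, up to an additive $1/\ln T$. The bound is uniform over kernels, dimensions and domain sizes, and the fraction is optimal, including its constant. In particular, the relative cost of not knowing the best of $T^{o(1)}$ acquisition functions tends to zero. The result counts evaluations and makes no claim about computing time.
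\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} searches for the maximum of a costly function by maintaining a posterior and letting an \emph{acquisition function} choose each evaluation. Probability of improvement, expected improvement and GP-UCB \cite{srinivas} are common choices, and their ranking changes from one objective to the next. Brochu, Hoffman and de Freitas \cite{brochu} therefore proposed running a portfolio of them. In their experiments the portfolio, GP-Hedge, nearly always did as well as its best member under the gap measure.

However, their analysis does not reach this comparison, and they identify the obstacle: a member running alone would have collected different data. They also leave bounds for the gap as an open direction. Later portfolios \cite{esp,nopast} are supported by experiments. Methods for combining bandit algorithms \cite{corral} compete with their members' regret bounds, at a cost polynomial in the number $N$ of members. Running every member to completion multiplies the budget by $N$.

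This paper makes the comparison directly, with the best member chosen separately for each realization of the objective. We assume a known zero-mean Gaussian process prior with bounded variances, and $N$ at most polynomial in the members' budget $T$. With $o(T)$ extra evaluations, the fraction of the winner's expected value that can be guaranteed is, up to vanishing errors, exactly
\[
\sqrt{\frac{\ln T}{\ln(NT)}}.
\]
This is the ratio of the maxima of $T$ and of $NT$ independent Gaussians. White noise is thus asymptotically the hardest prior for a portfolio, however cleverly the members exploit the correlations of other priors.

The closest result we know is due to W\"uthrich, Sch\"olkopf and Krause \cite{wsk}. They obtain a fraction of about $\sqrt{\ln T/\ln|A|}$ of the expected maximum on a finite domain $A$, for any covariance. Their guarantee vanishes as the domain grows. It cannot be applied to the $NT$ points the members would visit, because those points depend on the objective and are unknown to the portfolio. Our proof is also related to superconcentration and sparsification of Gaussian suprema \cite{chatterjee,dnos}. Those results concern the supremum, which is a convex Lipschitz function of the field. The outcome of an adaptive search need not even be continuous.

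Section 2 fixes the model and the benchmark. Section 3 describes the portfolio, and Section 4 states its guarantee and a matching limit. The proofs are in the appendices.

\section{Bayesian optimization}

We wish to maximize $f$ over a finite set $A$ of arbitrary size. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $0\le\sigma\le1$.

\subsection{Gaussian processes}

The objective is drawn from $\operatorname{GP}(0,k)$, where $k(x,x)\le1$, and both $k$ and $\sigma$ are known. Write $k(x,x')=\ip{\phi_x}{\phi_{x'}}$ and $f(x)=\ip Z{\phi_x}$, with $Z$ a standard Gaussian vector in a finite-dimensional space $\mathcal H$. We include in $\mathcal H$ enough orthonormal \emph{noise vectors}, all orthogonal to the $\phi_x$, to give each evaluation its own. An evaluation is then a vector $\phi_x+\sigma e$, and it returns $\ip Z{\phi_x+\sigma e}$.

Given a sequence of evaluations, let $u_1,u_2,\dots$ be their Gram--Schmidt directions, dropping any evaluation spanned by earlier ones. Let $\Pi_t$ project orthogonally to $u_1,\dots,u_t$. Even when evaluations are chosen adaptively, the \emph{innovation} $g_t=\ip Z{u_t}$ is standard normal given the past. The posterior mean and covariance are
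\[
\mu_t(x)=\sum_{j\le t}g_j\ip{u_j}{\phi_x},\qquad
k_t(x,x')=\ip{\Pi_t\phi_x}{\Pi_t\phi_{x'}}.
\]

\subsection{Acquisition functions}

A \emph{strategy with budget $T$} is a measurable, possibly randomized rule that makes at most $T$ evaluations and recommends a point $\hat x$. Its \emph{value} is $\E f(\hat x)$. Any acquisition function with a recommendation rule defines a strategy. So does a schedule of acquisition functions, or GP-Hedge itself.

We are given $N$ strategies with budget $T$, called the \emph{members}. We may assume each uses its whole budget. Suppose each ran alone on the same $f$, with its own noise. Member $i$ would evaluate $x^i_1,\dots,x^i_T$ and recommend $X^i$. Our benchmark is
\[
V^\star=\E\max_{i\le N}f(X^i).
\]

The gap of \cite{brochu} is $[f(x^+)-f(x_1)]/[\max f-f(x_1)]$, where $x^+$ is the incumbent. Without noise a strategy can recommend $x^+$. Since $\E f(x_1)=0$, its value is then the mean of the numerator, and the mean of the denominator is the same for all strategies. A ratio of values is therefore a ratio of gaps, with numerator and denominator averaged separately.

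\section{Portfolio strategies}

Choosing one member in advance is not enough. If member $i$ always recommends the $i$th of $N$ independent points, every member has value $0$, while $V^\star\sim\sqrt{2\ln N}$.

Our portfolio, \emph{GP-Replay}, imitates the winner of an imaginary competition. Fix $\epsilon\in(0,\frac12]$ and set
\begin{equation}\label{eq:par}
\ell=\ln T,\qquad m=\lfloor T/\ell^3\rfloor,\qquad
\rho=\Big(\frac{\ell-C_0(\ln\ell)^2}{\ln(NT)}\Big)^{1/2+\epsilon},
\end{equation}
where $C_0\ge1$ will depend only on $\epsilon$. In the imaginary competition all members run on a standard Gaussian vector $\tilde Z$. The winner $I$ is the first index maximizing $\ip{\tilde Z}{\phi_{X^i}}$, and $X=X^I$. With $\zeta$ an independent standard Gaussian vector, put
\[
Z'=\rho\tilde Z+\sqrt{1-\rho^2}\,\zeta,
\qquad\text{so that}\qquad \E\ip{Z'}{\phi_X}=\rho V^\star .
\]
Algorithm~\ref{alg} discloses the winner's run a little at a time, together with coordinates of $Z'$. Its first rule is a variance-reduction criterion, as in active learning \cite{cohn}, aimed at the winner's recommendation.

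\begin{algorithm}[h]
\caption{Disclosure of the winning run}\label{alg}
\small
Keep a list of scheduled evaluations, with directions $u_1,\dots,u_j$. Let $\F$ be the history disclosed so far. Repeatedly apply the first applicable rule, until none applies.
\begin{enumerate}
\item \emph{Look ahead.} If some $x$ has $\E[k_j(x,X)^2\mid\F]\ge1/m$, schedule an evaluation at the first such $x$, with a new noise vector. This rule is also monitored continuously while rule 2 runs.
\item \emph{Evaluate.} Take the earliest undisclosed direction $u_t$. Disclose $g'_t=\ip{Z'}{u_t}$ gradually, by tracing a Brownian bridge from $0$ to $g'_t$ over one unit of time.
\item \emph{Advance.} Take the first unannounced entry of $(I,x^I_1,\dots,x^I_T,X)$. If its conditional law is a point mass, announce it; if the entry is one of the $x^I_t$, also schedule that evaluation of member $I$. Otherwise, lay out its conditional probabilities as consecutive intervals of $[0,1]$, draw a uniform point in the interval of its actual value, and disclose which half of $[0,1]$ contains the point.
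\end{enumerate}
\end{algorithm}

GP-Replay produces a history with exactly this law, using the real objective as a source of randomness. The bits in rule 3 are fair coins. In rule 2 it makes the scheduled evaluation on the real $f$, computes the innovation $g_t$, and sets
\begin{equation}\label{eq:map}
g'_t=F_t^{-1}(\Phi(g_t)).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $F_t$ is that of $\ip{Z'}{u_t}$ given the history. At the end it recommends $X$. If rule 1 requests more than $T/\ell$ evaluations, it stops and recommends a fixed point.

The map \eqref{eq:map} is the coordinatewise transport in Talagrand's proof of his transportation inequality \cite{talagrand}. Its use as an online algorithm is developed by Beigi et al.\ \cite{beigi}.

\section{Convergence behaviour}

The imaginary winner has been lucky, so the numbers $g'_t$ are biased relative to the real innovations. The total squared discrepancy has mean at most $2\ln N$. By itself this bounds the loss in value by a multiple of $\sqrt{\ln N}$, which may exceed $V^\star$.

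A discrepancy does harm only if the component of $\phi_X$ along $u_t$ can be predicted when $g'_t$ is disclosed. Rule 1 schedules directions while they are still unpredictable. The main work is to prove that the noise $\zeta$ keeps them so until they have been evaluated. The argument can fail only if some strategy has value above $\ell^2$. In that case either such a strategy already beats $V^\star$, or $V^\star$ is so large that $\sqrt{\ln N}$ is negligible.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,\frac12]$ there are $C$ and $T_0$ with the following property. Let $T\ge T_0$ and $N\le T^{1/\epsilon}$. For every zero-mean Gaussian process on a finite set with $k(x,x)\le1$, every $\sigma\le1$, and any $N$ members with budget $T$, there is a strategy with budget $T+T/\ln T$ such that
\[
\E f(\hat x)\ \ge\
\Big(\frac{\ln T-C(\ln\ln T)^2}{\ln(NT)}\Big)^{1/2+\epsilon}V^\star-\frac1{\ln T}.
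\]
\end{theorem}

No strategy does asymptotically better, even with twice the budget.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,\frac12]$ there are $C$ and $T_0$ such that, for $T\ge T_0$ and $N\le T^{1/\epsilon}$, the following holds on a noise-free instance with $k(x,x)=1$. The members are $N$ copies of expected improvement that differ only in how they break ties, $V^\star\ge\sqrt{\ln T}$, and every strategy with budget $2T$ satisfies
\[
\E f(\hat x)\le\Big(\frac{\ln T+C}{\ln(NT)}\Big)^{1/2}V^\star .
\]
\end{theorem}

Let $\mathrm{CR}(N,T)$ be the supremum of the $r$ for which every instance of Section 2 admits a strategy with budget $T+T/\ln T$ and value at least $rV^\star-1/\ln T$. Since $\epsilon$ is arbitrary, the theorems give this competitive ratio exactly in the limit.

\begin{corollary}
Let $T\to\infty$. If $\ln N/\ln T\to\alpha\in[0,\infty)$, then
\[
\mathrm{CR}(N,T)\to\frac1{\sqrt{1+\alpha}}.
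\]
If $(\ln\ln T)^2\ll\ln N\ll\ln T$, then $1-\mathrm{CR}(N,T)\sim\ln N/(2\ln T)$.
\end{corollary}

No information gain enters these statements. They therefore apply in high dimensions, where $T$ evaluations leave most of the domain unexplored and the usual regret bounds are vacuous. They also cover mixed strategies. For a fixed pool of acquisition functions and a fixed $s$, there are $O(T^s)$ schedules with at most $s$ switches. The best such schedule in hindsight can be matched with ratio at least $1/\sqrt{1+s}-o(1)$.

\section{Conclusions and future work}

Under a known Gaussian process prior, one run can asymptotically match the best of subpolynomially many acquisition functions, each judged on the data it would have collected for itself. For polynomially many, the loss is the one already present for white noise.

The guarantee is asymptotic, and the proof gives a very large $T_0$. It assumes that the prior is correct, and GP-Replay needs conditional laws that we have not shown how to compute efficiently. For fixed $N$ we bound the relative loss by $O((\ln\ln T)^2/\ln T)$, and we do not know whether the factor $(\ln\ln T)^2$ is needed.

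\appendix
\section{Proof of Theorem~\ref{thm:main}}

Throughout, $T$ is sufficiently large and $C$ denotes constants that depend only on $\epsilon$, and not on $C_0$. We write $\gamma$ for standard Gaussian measure and $D$ for relative entropy. The Ornstein--Uhlenbeck kernel $U_\tau$ sends $y$ to $\mathcal N(e^{-\tau/2}y,(1-e^{-\tau})\mathrm{Id})$. We use four known inequalities.

\begin{itemize}
\item[(V)] The variational inequality $\int h\,d\nu\le D(\nu\|\mu)+\ln\int e^h\,d\mu$.

\item[(T)] Talagrand's inequality \cite{talagrand}. If $\nu$ is a law on $\mathbb R$ with distribution function $F$ and $g\sim\gamma$, then $\E(F^{-1}(\Phi(g))-g)^2\le2D(\nu\|\gamma)$.

\item[(B)] Reverse hypercontractivity \cite{borell}. If $G,G'$ are standard Gaussian vectors with correlation $\varrho$, $h\ge0$ and $0<\theta\le1-\varrho^2$, then
$\E\ln\E[h(G')\mid G]\ge\theta^{-1}\ln\E h(G')^\theta$.

\item[(M)] Decay of matrix entropy, the Gaussian case of \cite[Theorem 1.2]{ljl}. Let $F$ be a bounded, uniformly positive definite matrix-valued function. Put $\bar F=\int F\,d\gamma$ and $\Ent F=\int\tr F\ln F\,d\gamma-\tr\bar F\ln\bar F$. Then $\Ent(U_\tau F)\le e^{-\tau}\Ent F$.
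\end{itemize}

\subsection{The disclosure process}

Let $\Q$ be the law of the imaginary competition and its disclosure. Expectations about this process are taken under $\Q$. Let $\PP$ be the law in which $I$ is instead uniform and independent of everything else. Then $d\Q/d\PP=N\,1\{I\text{ is the winner}\}\le N$. Under $\PP$ we use the same rules, as functions of the history, and stop if the history becomes impossible under $\Q$.

Let $n$ be the number of scheduled directions. Put $\psi_t=\ip{u_t}{\phi_X}$, so that $\sum_t\psi_t^2\le1$. Let $\F_t$ be the history when $u_t$ is \emph{scheduled}. For $t>n$, let $\psi_t=0$ and let $\F_t$ be the final history.

Each use of rule 3 begins a new \emph{round}, and round $0$ precedes the first use. Let $\R_c$ be the history at the end of round $c$, and let $P_c$ project onto the directions scheduled in that round. The quantity to control is
\[
\Gamma=\E\sum_{c\ge1}|\beta_c|^2,\qquad \beta_c=P_c\,\E[\phi_X\mid\R_c].
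\]
By Jensen's inequality and orthogonality of the $P_c$, every stopping round $c_0$ satisfies
\begin{equation}\label{eq:rest}
\E\Big[\sum_{c>c_0}|\beta_c|^2\Bigm|\R_{c_0}\Big]\le1.
\end{equation}
In particular $\Gamma\le1$.

\begin{lemma}\label{lem:structure}
Condition on the history $\F$ at a stopping time, and let $\Lambda$ be the likelihood ratio of $\Q$ to $\PP$ on $\F$. Under $\PP$ the undisclosed part of $Z'$ is Gaussian, and it is standard along directions whose disclosure has not begun. Let $Y'$ be this part, standardized under $\PP$. Under $\Q$ we can write
\[
Y'=\rho Y+\sqrt{1-\rho^2}\,\zeta',
\]
where $\zeta'$ is standard and independent of $(X,Y)$, and the law of $Y$ is at most $(N/\Lambda)\gamma$. Moreover, $\Q(X=x\mid\F)$ varies continuously during rule 2.
\end{lemma}

\begin{proof}
Work under $\PP$, and let $\mathcal D$ be the span of the fully disclosed directions. When rule 3 acts, the earlier evaluations of member $I$ have been announced and lie in $\mathcal D$. What it discloses is therefore a function of the history, $I$, the members' internal randomness, a fresh uniform variable and the projection of $\tilde Z$ on $\mathcal D$. Rule 2 discloses a Brownian motion $B$ with $B_1=\ip{Z'}u$, for a direction $u\perp\mathcal D$ fixed by the history.

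By induction on the steps, the components of $\tilde Z$ and $Z'$ orthogonal to $\mathcal D$, and to the direction $u$ in progress if there is one, remain standard with correlation $\rho$. At bridge time $\tau<1$, their components along $u$ are jointly Gaussian with means $\rho B_\tau$ and $B_\tau$, variances $1-\rho^2\tau$ and $1-\tau$, and correlation $\rho_u\le\rho$. These two pairs are conditionally independent of each other, and of $I$, the internal randomness and the components in $\mathcal D$.

Let $Y$ be the corresponding standardized part of $\tilde Z$, except along $u$. There we take the middle term of a standard Gaussian Markov chain from the coordinate of $\tilde Z$ to that of $Z'$, with successive correlations $\rho_u/\rho$ and $\rho$. Then $Y$ is standard, and $\zeta'$ is independent of $Y$, $\tilde Z$, $I$ and the internal randomness. The conditional density of $\Q$ is a function of the last three and is at most $N/\Lambda$. This proves the claims about $Y$ and $\zeta'$.

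During rule 2, $\Q(X=x\mid\F)$ is a ratio of integrals of fixed bounded functions against $\mathcal N(\rho B_\tau,1-\rho^2\tau)$, with positive denominator. Since $\rho<1$, it is continuous on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:book}
The process ends almost surely. The number of uses of rule 1 has mean at most $2m$, and exceeds $T/\ell$ with probability at most $T^{-10}$. Also
\begin{equation}\label{eq:four}
\E[\ip u{\phi_X}^4\mid\F]\le2/m
\end{equation}
for unit vectors $u$ in each of two cases:
\begin{itemize}
\item $\F=\F_t$, where $u_t$ is scheduled after round $0$, and $u\perp u_1,\dots,u_{t-1}$;
\item $\F=\R_c$, and $u$ is orthogonal to all directions scheduled by then.
\end{itemize}
\end{lemma}

\begin{proof}
If rule 1 schedules $u_t$ at $x$, then
\[
\E[\psi_t^2\mid\F_t]=\frac{\E[k_{t-1}(x,X)^2\mid\F_t]}{k_{t-1}(x,x)+\sigma^2}\ge\frac1{2m}.
\]
The trace of the posterior covariance therefore drops by at least $1/(2m)$, so rule 1 acts at most $2m|A|$ times. Each bit of rule 3 removes a possible value of its entry with probability at least $\frac12$. Hence the process ends.

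Since $\sum\psi_t^2\le1$, the expected number of uses of rule 1 after any stopping time is at most $2m$. Applying Markov's inequality repeatedly, $4mq$ uses occur with probability at most $2^{-q}$. Take $q=\lfloor\ell^2/4\rfloor$.

For \eqref{eq:four}, let $j$ count the directions scheduled before the present instant in the first case, and all scheduled directions in the second. Then
\[
\max_x\E[k_j(x,X)^2\mid\F]\le2/m .
\]
Indeed, the maximum is below $1/m$ whenever rule 1 does not apply. It moves continuously in rule 2, is unchanged by an announcement, and at most doubles on conditioning on a fair bit.

The second-moment matrix of $(\Pi_j\phi_X)^{\otimes2}$ has the same nonzero eigenvalues as the nonnegative matrix $\big(k_j(x,y)^2\,\Q(X=y\mid\F)\big)_{x,y}$, whose row sums are at most $2/m$. Test it against $u^{\otimes2}$.
\end{proof}

\begin{lemma}\label{lem:transport}
GP-Replay has budget $T+T/\ell$ and value at least
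\[
\rho V^\star-\sqrt{2\ln N}\,\big(\sqrt\Gamma+m^{-1/4}\big)-T^{-4}.
\]
\end{lemma}

\begin{proof}
First ignore the cap on rule 1. Each $F_t$ is continuous, so $g_t=\Phi^{-1}(F_t(g'_t))$ is a function of the history, which has law $\Q$. The value is
\begin{equation}\label{eq:value}
\E\sum_tg_t\psi_t=\rho V^\star-\E\sum_t(g'_t-g_t)\psi_t-\E\ip{Z'}{\Pi_n\phi_X}.
\end{equation}
Under $\PP$, each $g'_t$ is standard given the history before its disclosure. By (T) and the chain rule,
\[
\E\sum_t(g'_t-g_t)^2\le2D(\Q\|\PP)\le2\ln N .
\]
In round $0$ we have $g'_t=g_t$, since $Z'$ is standard under $\Q$ and only its coordinates and their bridges have been disclosed. In round $c\ge1$, conditioning on $\R_c$ replaces $\psi_t$ by $\ip{u_t}{\beta_c}$. By Cauchy--Schwarz, the first subtracted term in \eqref{eq:value} is at most $\sqrt{2\Gamma\ln N}$.

At the end $X$ is known and rule 1 does not apply, so $|\Pi_n\phi_X|\le m^{-1/4}$. Applying (T) to the coordinate of $Z'$ in this direction bounds the last term by $m^{-1/4}\sqrt{2\ln N}$.

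Finally, $\E\mu_n(X)^2\le\E\sum g_t^2=\E n\le T+2m$. By Lemma~\ref{lem:book} and Cauchy--Schwarz, the cap costs at most $(\sqrt{T+2m}+1)T^{-5}\le T^{-4}$.
\end{proof}

\subsection{Prediction through noise}

Let $L$ be the supremum of the values of strategies with budget $T$. The next two lemmas concern an arbitrary random point $X\in A$. The first says that a prediction of $\phi_X$ that can move in many directions can be turned into a strategy of large value.

\begin{lemma}\label{lem:value}
Let $32K^3\le T$. Let $\mathcal A_0\subset\dots\subset\mathcal A_K$ be generated by random elements of Polish spaces, and put $M_r=\E[\phi_X\mid\mathcal A_r]$. There are subspaces $V_r\ni M_{r-1}$ of dimension at most $K$, each depending only on the law of $M_r$ given $\mathcal A_{r-1}$, such that
\[
\sum_{r=1}^K\E\dist(M_r,V_r)\le3L+1 .
\]
\end{lemma}

\begin{proof}
Choose $V_r$ measurably to minimize the conditional mean distance, among subspaces of $\operatorname{span}\{\phi_x\}$ that contain $M_{r-1}$ and have dimension at most $K$.

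We build a strategy that simulates the filtration. At step $r$ it draws two independent successors of its present state, with means $M$ and $M'$. From the conditional law of $X$ in each it draws $16K^2$ points and evaluates them. Let $w_r$ be the difference of the two averages of evaluation vectors. Then $w_r=M-M'+e_r$, with $\E|e_r|^2\le1/(4K^2)$.

Let $\perp$ denote projection orthogonally to $w_1,\dots,w_{r-1}$, and let $\hat w_r=w_r^\perp/|w_r^\perp|$. The strategy computes $z_r=\ip Z{\hat w_r}$ and keeps the first successor if $z_r>0$, and the second otherwise. If $w_r^\perp=0$, it sets $\hat w_r=0$ and tosses a coin. After $K$ steps it recommends a draw of $X$ from its conditional law.

The strategy uses $Z$ only through the $z_r$. Hence, when $\hat w_r\ne0$, the variable $z_r$ is standard normal given the past and the draws of step $r$. Each choice is thus a fair coin, and the simulation has the correct transition law. The value is
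\[
\sum_r\E\,z_r\ip{\hat w_r}{\phi_X}=\frac1{\sqrt{2\pi}}\sum_r\E\ip{\hat w_r}{M-M'} .
\]
Now $\ip{\hat w_r}{M-M'}\ge|(M-M')^\perp|-2|e_r|$. By Jensen's inequality in $M'$,
\[
\E|(M-M')^\perp|\ge\E|(M-M_{r-1})^\perp|\ge\E\dist(M_r,V_r).
\]
The last step compares $V_r$ with the span of $M_{r-1}$ and the projections of $w_1,\dots,w_{r-1}$ on $\operatorname{span}\{\phi_x\}$. The value is at most $L$, and $2\sum_r\E|e_r|\le1$.
\end{proof}

The next lemma is the source of the exact constant. When $v$ is the indicator vector of a partition, it expresses the contraction of relative entropy by $\rho^2$ under Gaussian noise. A general kernel supplies no partition. We use matrix entropy instead, and control its error by Lemma~\ref{lem:value}.

\begin{lemma}\label{lem:static}
Assume $L\le\ell^2$. Fix $b\ge1$ and put $\eta=\ell^{-b}$. Let $v=\Pi\phi_X$ for an orthogonal projection $\Pi$. Let $Y'=\rho Y+\sqrt{1-\rho^2}\zeta'$, with $\zeta'$ standard and independent of $(X,Y)$. Suppose that $a,S\le b\ell$, that $a+S\ge0$, and that
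\begin{itemize}
\item[(i)] the law of $Y$ is at most $e^a\gamma$;
\item[(ii)] $\E\ip uv^4\le e^{-S}$ for all unit vectors $u$;
\item[(iii)] $|\E[v\mid Y']|\ge\eta$ on a set $G$ with $\Pr(Y'\in G)\ge\eta$ and $\gamma(G)\le e^{-a'}$.
\end{itemize}
Then, with $C$ also allowed to depend on $b$,
\[
a'+S\le\rho^{2(1-\epsilon)}(a+S)+C(\ln\ell)^2 .
\]
\end{lemma}

\begin{proof}
Put $\tau_*=\ln\rho^{-2}$, which is at least $1/\ell$, and
\[
\theta=\epsilon/2,\qquad K=\lceil(\ell/\eta)^{12}\rceil,\qquad
s=(1-\theta)\tau_*/K,\qquad s'=(1-\theta)s .
\]
Run the Ornstein--Uhlenbeck process from $Y$, and let $Y_r$ be its position at time $\theta\tau_*+rs$, for $0\le r\le K$. We may take $Y_K=Y'$. The vectors $v_r=\E[v\mid Y_r]$ form a martingale as $r$ decreases.

\medskip\noindent\emph{Step 1: the increments are nearly low-dimensional.}
Lemma~\ref{lem:value}, followed by projection, gives subspaces $V_r=V_r(Y_{r+1})\ni v_{r+1}$ of dimension at most $K$. The distances $d_r=\dist(v_r,V_r)$ satisfy $\sum_r\E d_r\le4\ell^2$ and $d_r\le|v_r-v_{r+1}|$.

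To bound fourth moments we use the filtering description familiar from stochastic localization \cite{eldan}. Realize the process at time $\tau$ as a multiple of $O_t=tY+B_t$, where $B$ is an independent Brownian motion and $t=1/(e^\tau-1)$. The martingale $\E[v\mid O_t]$ has diffusion matrix $\Cov(v,Y\mid O_t)$. Since $|v|\le1$,
\[
\|\Cov(v,Y\mid O_t)\|_F^2\le\|\Cov(Y\mid O_t)\|_{\rm op}.
\]
The posterior of $Y$ has density at most $e^a/\Lambda$ relative to a Gaussian with covariance at most $\mathrm{Id}$. Here $\Lambda$ is the likelihood ratio of $O_t$ relative to the case $Y\sim\gamma$, so $\E\Lambda^{-1}\le1$. Apply (V) to one quarter of a squared coordinate, centred at the mean of that Gaussian. This gives
\[
\|\Cov(Y\mid O_t)\|_{\rm op}\le4(a+\ln\Lambda^{-1}+1),
\]
so the second moment of the left side is at most $C\ell^2$.

Since $|dt/d\tau|\le\tau^{-2}$, each step has length at most $C\ell/K$ in $t$. The Burkholder--Davis--Gundy inequality gives $\sum_r\E d_r^4\le C\ell^4/K$. By H\"older's inequality,
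\begin{equation}\label{eq:tail}
\sum_r\E d_r^2\le\Big(\sum_r\E d_r\Big)^{2/3}\Big(\sum_r\E d_r^4\Big)^{1/3}
\le\ell^3K^{-1/3}\le\eta^4/\ell .
\end{equation}

\medskip\noindent\emph{Step 2: condition on paths that turn little.}
Let $\hat v_r=v_r/|v_r|$, or a fixed unit vector if $v_r=0$, and let $c_r=\ip{\hat v_r}{\hat v_{r+1}}$. The process $|v_r|\prod_{i=r}^{K-1}c_i$ is a martingale as $r$ decreases, and is bounded by $1$. On $\{Y_K\in G\}$ it starts at or above $\eta$. By optional stopping it then stays at or above $\eta/2$ with conditional probability at least $\eta/2$.

Let $\nu$ be the law of the path conditioned on both events. Their joint probability is at least $e^{-\kappa}$, where $\kappa=\ln(2/\eta^2)$. Under $\nu$,
\begin{equation}\label{eq:turn}
|v_r|\ge\eta/2\ \text{ for all }r,\qquad
\sum_r(1-c_r^2)\le-\ln\prod_rc_r^2\le2\kappa .
\end{equation}
Let $\nu_r$ be the law of $Y_r$ under $\nu$, with density $h_r\le e^{a+\kappa}$ relative to $\gamma$. Put $a_r=D(\nu_r\|\gamma)$. Then
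\begin{equation}\label{eq:ends}
a_0\le a+\kappa,\qquad a_K\ge a' .
\end{equation}
Let $\nu^\circ_r$ be the law of $(Y_r,Y_{r+1})$ obtained by drawing $Y_r$ from $\nu_r$ and applying $U_s$. Let $\kappa_r$ be the relative entropy of the $\nu$-law of this pair with respect to $\nu^\circ_r$. The chain rule and convexity give $\sum_r\kappa_r\le\kappa$.

\medskip\noindent\emph{Step 3: compare a conditioned step with a shorter unconditioned one.}
From a fixed starting point, the positions after times $s'$ and $s$ have squared correlation $(e^{s'}-1)/(e^s-1)\le1-\theta$. With $h=h_{r+1}$, inequality (B) gives
\[
\theta^{-1}\ln U_s(h^\theta)\le U_{s'}\ln U_{s-s'}h .
\]
Apply (V) to $\theta\ln h(Y_{r+1})$ given $Y_r$. Then apply it again, using $\int U_{s-s'}h\,d\gamma=1$. We obtain
\begin{equation}\label{eq:robust}
a_{r+1}\le\frac{\kappa_r}\theta+\int\ln U_{s-s'}h\;d(\nu_rU_{s'})
\le\frac{\kappa_r}\theta+D(\nu_rU_{s'}\|\gamma).
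\end{equation}

\medskip\noindent\emph{Step 4: the entropy lost in an unconditioned step.}
Let $\lambda=e^{-b\ell}$ and $\chi(x)=(x+\lambda)\ln(x+\lambda)-\lambda\ln\lambda$. Then
\begin{equation}\label{eq:chi}
0\le\chi(x)-x\ln(x+\lambda)\le\min\{x,\sqrt{\lambda x}\}.
\end{equation}
Regard $\Psi=\hat v_r^{\otimes2}$ as a function of $Y_r$, and put $F=h_r\Psi\Psi^\top$. Applying (M) to $F+\lambda\,\mathrm{Id}$ gives
\begin{equation}\label{eq:matrix}
\int\tr\chi(U_{s'}F)\,d\gamma\le e^{-s'}\int\chi(h_r)\,d\gamma+(1-e^{-s'})\tr\chi(\bar F).
\end{equation}
We bound its three terms. First, \eqref{eq:chi} gives $\int\chi(h_r)\,d\gamma\le a_r+2\sqrt\lambda$.

Second, $\bar F$ has trace one. By (ii), Jensen's inequality and \eqref{eq:turn},
\[
\tr\bar F^2\le\sup_{|u|=1}\E_\nu\ip u{\hat v_r}^4\le(2/\eta)^4e^{\kappa-S}\le e^{5\kappa-S}.
\]
Concavity of the logarithm gives $\tr\chi(\bar F)\le\ln(\tr\bar F^2+\lambda)+1\le-S'$, where $S'=S-5\kappa-2$.

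Third, under $\nu^\circ_r$ let $Y_{\rm mid}$ be the position at time $s'$ after $Y_r$. By reversibility $U_{s'}F=(U_{s'}h_r)R$, where $R=\E_{\nu^\circ_r}[\Psi\Psi^\top\mid Y_{\rm mid}]$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $R$, which sum to one, and let $\lambda'=\lambda e^{-a-\kappa}$. Since $U_{s'}h_r\le e^{a+\kappa}$, the left side of \eqref{eq:matrix} is at least
\[
D(\nu_rU_{s'}\|\gamma)-e_r,\qquad
e_r=\E_{\nu^\circ_r}\sum_ip_i\ln_+\frac1{p_i+\lambda'} .
\]
Combining these bounds with \eqref{eq:robust},
\begin{equation}\label{eq:rec}
a_{r+1}+S'\le e^{-s'}(a_r+S')+e_r+2\sqrt\lambda+\kappa_r/\theta .
\end{equation}

\medskip\noindent\emph{Step 5: sum the errors.}
Under $\nu^\circ_r$, the variables $Y_r$ and $Y_{r+1}$ are independent given $Y_{\rm mid}$. We may therefore test $R$ against the vector $\hat v_{r+1}^{\otimes2}$ and the subspace $V_r\otimes V_r$. This gives
\[
\E_{\nu^\circ_r}(1-p_1)\le2\E_{\nu^\circ_r}(1-c_r^2),\qquad
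\E_{\nu^\circ_r}\sum_{i>K^2}p_i\le2\E_{\nu^\circ_r}\dist(\hat v_r,V_r)^2 .
\]
By (V) and the bound $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E_{\nu^\circ_r}(1-c_r^2)\le2\E_\nu(1-c_r^2)+2\kappa_r .
\]
Thus the first quantities sum over $r$ to at most $12\kappa$, by \eqref{eq:turn}. The law $\nu^\circ_r$ is at most $e^\kappa$ times the unconditioned law, and $|v_r|\ge\eta/2$ under it. By \eqref{eq:tail}, the second quantities sum to at most $16/\ell$.

Use $-p_1\ln p_1\le1-p_1$ for the top eigenvalue. Use $-p\ln p\le4p\ln K+K^{-4}$ for those with $2\le i\le K^2$, and the bound $p\ln(1/\lambda')$ for the rest. Then
\[
\sum_re_r\le12\kappa(1+4\ln K)+1+\frac{16}\ell\ln\frac1{\lambda'}\le C(\ln\ell)^2 .
\]
Now iterate \eqref{eq:rec} and insert \eqref{eq:ends}. The lemma follows, since $a_0+S'\le a+S$, $a+S\ge0$, $K\sqrt\lambda\le1$ and $Ks'\ge(1-\epsilon)\tau_*$.
\end{proof}

\subsection{The winner stays unpredictable}

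We return to the disclosure process. Put $\delta=\ell^{-10}$.

\begin{lemma}\label{lem:jump}
If $L\le\ell^2$ and $C_0$ is large enough, then
\[
\Q\big(|\beta_c|\ge\delta\text{ for some }c\ge1\big)\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $2^d$ be the least power of two that is at least $2T$, and put
\[
\xi=\frac{\delta^2}{32d^2},\qquad W=\frac{2(d+1)}{\xi^2},\qquad
\omega=\Big(\frac{\delta^2\xi}{16W}\Big)^2 .
\]
Let $\eta$ be a fixed negative power of $\ell$ such that $W\eta/\omega\le\delta^3$. Let $\G_t$ be generated by $\F_t$ and all of $Z'$. Let $\Lambda_t$ and $\Lambda'_t$ be the likelihood ratios of $\Q$ to $\PP$ on $\F_t$ and $\G_t$.

\medskip\noindent\emph{Step 1: likelihood ratios rarely fall.}
Call $t$ \emph{regular} if $\Lambda_t\ge\eta$ and $\Lambda'_t\ge\eta\Lambda_t$. Along any filtration, the reciprocal likelihood ratio is a $\Q$-supermartingale with mean at most one. Hence some $\Lambda_t$ is below $\eta$ with probability at most $\eta$.

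For each integer $q$ with $\eta/2\le2^q\le N$, let $t_q$ be the first $t$ with $\Lambda_t\ge2^q$. Apply the maximal inequality along $\F_{t_q}\subset\G_{t_q}\subset\G_{t_q+1}\subset\cdots$. It shows that $\Lambda'_t<2^{q+1}\eta$ for some $t\ge t_q$ with probability at most $2\eta$. Summing over $q$, all indices are regular except with probability $C\eta\ell\le\delta^3$.

\medskip\noindent\emph{Step 2: first moments.}
Condition on $\F_t$, where $u_t$ is scheduled after round $0$. Let $v$ be $\Pi_{t-1}\phi_X$ or $\Pi_t\phi_X$. Let $E$ be any event determined by $X$ and $\F_t$, with conditional probability $p$. We claim that
\begin{equation}\label{eq:first}
\Q\big(t\text{ regular},\ |\E[1_Ev\mid\G_t]|\ge\eta\bigm|\F_t\big)\le\eta p+T^{-3}.
\end{equation}
Suppose not. Take $Y,Y'$ from Lemma~\ref{lem:structure}, and write the event in \eqref{eq:first} as $\{Y'\in G\}$. On it $\Q(E\mid\G_t)\ge\eta$. Suppressing $\F_t$ from the notation, it follows that
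\[
\Q(Y'\in G)\le p/\eta,\qquad p\ge\eta T^{-3},\qquad \Q(Y'\in G\mid E)\ge\eta^2 .
\]
The density of $Y'$ relative to $\gamma$ is $\Lambda'_t/\Lambda_t$, which is at least $\eta$ on $G$. So $\gamma(G)\le p/\eta^2$. Also $|\E[v\mid Y',E]|\ge\eta$ on $G$.

Conditioning on $E$ preserves the independence of $\zeta'$. By Lemma~\ref{lem:structure} and \eqref{eq:four}, Lemma~\ref{lem:static} applies under $\Q(\cdot\mid E)$ with
\[
a=\ln\frac N{\eta p},\qquad S=\ln\frac{mp}2,\qquad a'=\ln\frac{\eta^2}p,
\]
and with $b$ depending only on $\epsilon$. The probability $p$ cancels from its conclusion, which reads
\[
\ln\frac{\eta^2m}2\le\rho^{2(1-\epsilon)}\ln\frac{Nm}{2\eta}+C(\ln\ell)^2 .
\]
The left side is at least $\ell-C\ln\ell$. Since $(1+2\epsilon)(1-\epsilon)\ge1$, definition \eqref{eq:par} makes the right side at most $\ell-(C_0-C)(\ln\ell)^2$. This is a contradiction for large $C_0$.

\medskip\noindent\emph{Step 3: second moments.}
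In the same setting,
\begin{equation}\label{eq:second}
\Q\big(t\text{ regular},\ \|\E[1_Evv^\top\mid\G_t]\|_F^2\ge\omega\bigm|\F_t\big)
\le\frac{16}\omega(\eta p+T^{-3}).
\end{equation}
To see this, let $z$ be an independent standard Gaussian vector. For $|v|,|v'|\le1$, the arcsine formula gives
\[
\ip v{v'}\;\E_z[\sgn\ip zv\sgn\ip z{v'}]\ge\tfrac2\pi\ip v{v'}^2 .
\]
For fixed $z$ put $w(z)=\E[1_E1\{\ip zv>0\}v\mid\G_t]$. Apply the last display to two conditionally independent copies of $1_Ev$. On the event in \eqref{eq:second} this gives
\[
4\E_z|w(z)|^2\ge\E_z|w(z)-w(-z)|^2\ge\omega/2 .
\]
Since $|w|\le1$, we have $|w(z)|\ge\eta$ on a set of $z$ of measure at least $\omega/16$. Apply \eqref{eq:first} to $E\cap\{\ip zv>0\}$ and integrate over $z$.

\medskip\noindent\emph{Step 4: a union bound over intervals.}
For a dyadic interval $J\subset\{1,\dots,2^d\}$, let $E_J=\{\sum_{j\in J}\psi_j^2\ge\xi^2\}$. At most $W/2$ of these events hold at once. Let $t=\max J$ and $i\in\{t-1,t\}$. Call $(J,i)$ \emph{bad} if $u_t$ is scheduled after round $0$ and
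\[
\big\|\E[1_{E_J}(\Pi_i\phi_X)(\Pi_i\phi_X)^\top\mid\G_t]\big\|_F^2\ge\omega .
\]
Sum \eqref{eq:second} over all pairs, and use Step 1 and Lemma~\ref{lem:book}. With probability at least $1-C\delta^3$, we have $n\le2^d$ and no bad pair.

\medskip\noindent\emph{Step 5: a predictable round contains a bad pair.}
Suppose that $n\le2^d$ and that some round $c\ge1$ satisfies
\begin{equation}\label{eq:big}
|P_c\,\E[\phi_X\mid\R_c,Z']|\ge\delta/2 .
\end{equation}
After its opening step, a round is determined by $Z'$ and independent bridges. So the law of $X$ given $(\R_c,Z')$ equals its law given $\G_t$, for every $t$ in the round.

Draw two independent points from this law, with coordinates $\psi_j$ and $\psi'_j$. The sum of $\psi_j\psi'_j$ over the round is at most $1$ and has mean at least $\delta^2/4$. It is therefore at least $\delta^2/8$ with probability at least $\delta^2/8$. Consider such an outcome.

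The indices of the round form a union of at most $2d$ disjoint dyadic intervals, so on one of them the sum is at least $2d\xi$. Starting there, pass repeatedly to the half with the larger absolute sum. Stop when both halves have absolute sum at least $\xi$, or at a singleton. Each passage loses less than $\xi$, so a final singleton has absolute sum at least $\xi$.

Let $o_i$ be the inner product of the two feature vectors after projection by $\Pi_i$. The sum over an interval $(i,i']$ equals $o_i-o_{i'}$. Apply this to the right half, or to the singleton. In either case we find a dyadic $J$ in the round and $i\in\{\max J-1,\max J\}$ such that
\[
\Big|\sum_{j\in J}\psi_j\psi'_j\Big|\ge\xi,\qquad |o_i|\ge\xi/2 .
\]
By Cauchy--Schwarz, both points then satisfy $E_J$.

Let $q_{J,i}$ be the conditional probability of the displayed event. Its square root is at most the conditional probability of $E_J$. Thus $\sum\sqrt{q_{J,i}}\le W$, while $\sum q_{J,i}\ge\delta^2/8$. Some pair therefore has $q_{J,i}\ge(\delta^2/(8W))^2$. The squared Frobenius norm for this pair is at least $q_{J,i}\xi^2/4\ge\omega$, so it is bad.

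Hence \eqref{eq:big} holds for some $c\ge1$ with probability at most $C\delta^3$. At the first round $c\ge1$ with $|\beta_c|\ge\delta$, if there is one, \eqref{eq:big} has probability at least $\delta/2$ given $\R_c$. The lemma follows.
\end{proof}

It remains to show that the small $\beta_c$ do not accumulate.

\begin{lemma}\label{lem:gamma}
Under the assumptions of Lemma~\ref{lem:jump}, $\Gamma\le C\ell^{-8}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:jump} and \eqref{eq:rest}, rounds with $|\beta_c|\ge\delta$ contribute at most $C\delta^2$ to $\Gamma$. Let $\tilde\beta_c=\beta_c1\{|\beta_c|<\delta\}$. Divide the rounds $c\ge1$ into consecutive groups, closing a group as soon as its sum of $|\tilde\beta_c|^2$ reaches $\delta^2$, or the process ends. Groups after the end are empty.

Let $K=\lceil\delta^{-3}\rceil$. By Markov's inequality, $K$ groups reach the threshold with probability at most $1/(K\delta^2)\le\delta$. By \eqref{eq:rest}, groups after the $K$th contribute at most $\delta$.

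Let $\mathcal A_r$ be the history at the end of group $r$, with $\mathcal A_0=\R_0$, and take $M_r,V_r$ from Lemma~\ref{lem:value}. Let $\bar\beta_r$ be the sum of the $\tilde\beta_c$ in group $r$. They are orthogonal, so $|\bar\beta_r|^2=\sum|\tilde\beta_c|^2\le2\delta^2$. Let $\Pi$ project orthogonally to the directions scheduled before the group. Whether a round belongs to the group is known before that round begins. Therefore
\[
\E|\bar\beta_r|^2=\E\ip{\bar\beta_r}{\phi_X}=\E\ip{\bar\beta_r}{M_r}\le2\delta\,\E|\Pi M_r| .
\]
By \eqref{eq:four} and Jensen's inequality, the projection of $M_r$ onto $\Pi V_r$ has second moment at most $K\sqrt{2/m}$. Hence
\[
\sum_{r\le K}\E|\Pi M_r|\le\sum_{r\le K}\E\dist(M_r,V_r)+K^{3/2}(2/m)^{1/4}\le3\ell^2+2 .
\]
Altogether $\Gamma\le C\delta\ell^2$.
\end{proof}

These lemmas now give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $C_0$ as in Lemma~\ref{lem:jump}, and let the constant in the theorem be $C_0+1$. The ratio in the theorem is then at most $\rho-c/\ell$, for some $c>0$ depending on $\epsilon$. If $V^\star\le0$, recommend a fixed point. Otherwise there are three cases.

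If $V^\star>\ell^2$, Lemma~\ref{lem:transport} with $\Gamma\le1$ shows that GP-Replay has value at least $\rho V^\star-C\sqrt\ell\ge(\rho-C\ell^{-3/2})V^\star$, which suffices.

If $V^\star\le\ell^2<L$, some strategy with budget $T$ has value greater than $V^\star$.

If $L\le\ell^2$, Lemmas~\ref{lem:transport} and~\ref{lem:gamma} show that GP-Replay has value at least $\rho V^\star-C\ell^{-7/2}\ge\rho V^\star-1/\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $A$ consist of $N$ blocks of $T$ points, with independent standard normal values, and let $\sigma=0$. Expected improvement is zero at evaluated points and takes one positive value at all others. Member $i$ breaks ties in favour of block $i$, including at the first step, and recommends its incumbent. It therefore evaluates exactly that block.

Let $E_n$ be the expected maximum of $n$ independent standard normals. Then $V^\star=E_{NT}$. A strategy with budget $2T$ evaluates or recommends at most $2T+1$ distinct points. The value at each new point is standard normal given the past, so the strategy's value is at most $E_{2T+1}$.

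The classical expansion $E_n^2=2\ln n-\ln\ln n+O(1)$ \cite{david} gives $V^\star\ge\sqrt\ell$ for large $T$. Since $N\le T^{1/\epsilon}$, we have $\ln\ln(NT)=\ln\ell+O(1)$, with a constant depending on $\epsilon$. Thus
\[
\frac{E_{2T+1}^2}{E_{NT}^2}
=\frac{2\ell-\ln\ell+O(1)}{2\ln(NT)-\ln\ell+O(1)}
\le\frac{\ell+C}{\ln(NT)},
\]
which is the claimed bound. \qed

\end{document}
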